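# RESIDUALS OF TIME-VARYING AR(1) PROCESSES WITH EXPLOSIVE EPISODES AND THE INFORMATION LEFT FOR TESTING HOMOSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

We ask how much of the innovation sequence of a time-varying AR(1) process can be recovered when its positive coefficient function exceeds one for a while. For analytic coefficient functions and errors with a bounded density, the answer is given by the density $\rho(u)\in[0,1]$ of a constrained equilibrium measure. Near rescaled time $u$, penalized least squares residuals behave like the innovations with all frequencies below $\pi\rho(u)$ removed. This determines the limit of their sequential empirical distribution function. For Gaussian errors the loss is unavoidable and these residuals are efficient: exactly the fraction $1-\rho(u)$ of the information on the variance survives. If only finitely many derivatives of the coefficient function are controlled, a variance change of any fixed size in the Gaussian model is undetectable while the process is exponentially large. That period extends beyond the return of the coefficient to the stable region.

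Keywords: Equilibrium measure; explosive autoregression; residual empirical process; sine kernel; tests of homoscedasticity; time-varying processes.

## 1. INTRODUCTION

Let $Y_0\neq0$ be a constant, put $u_t=t/n$, and suppose that

$$Y_t=\theta(u_t)Y_{t-1}+\eta_t,\qquad \eta_t=\sigma(u_t)\epsilon_t,\qquad t=1,\dots,n,\tag{1}$$

with i.i.d. errors $\epsilon_t\sim(0,1)$. An estimator $\hat\theta$ produces residuals $\hat\eta_t=Y_t-\hat\theta(u_t)Y_{t-1}$. Write $\hat F_n(\alpha,z)=n^{-1}\sum_{t\le\alpha n}\mathbf 1\{\hat\eta_t\le z\}$, and define $F_n$ in the same way from the $\eta_t$. For stable processes of any order, Chandler and Polonik (2017) gave conditions on a non-parametric $\hat\theta$ under which

$$\sup_{\alpha,z}|\hat F_n(\alpha,z)-F_n(\alpha,z)|=o_P(n^{-1/2}),\tag{2}$$

and they based a test for constancy of $\sigma$ on this fact. We ask what replaces (2) when the curve $\theta$ leaves the stable region.

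Results for constant coefficients suggest that little should change. The residual empirical process has its usual limit both in the stable case (Boldin, 1982) and in the explosive case (Koul and Levental, 1989). A root equal to one adds only a term of order $n^{-1/2}$ (Ling, 1998; Lee and Wei, 1999). Harvey *et al.* (2023) estimate the variance function consistently in structural break models with finitely many unit root, explosive and collapsing segments. The non-parametric model (1) turns out to behave quite differently.

For positive $\theta$, the size of $Y_t$ is roughly $e^{n\Lambda(u_t)}$, where

$$\Lambda(u)=\max_{0\le v\le u}\int_v^u\log\theta(x)\,dx .$$

We call $\{\Lambda>0\}$ the *shadow* of the explosive episodes. It includes the time that the process needs to come down again, a delay familiar from dynamic bifurcations (Berglund and Gentz, 2002). In the shadow, $\theta$ can be estimated with exponential accuracy, but the estimation error is multiplied by an exponentially large regressor.

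For analytic $\theta$, these two effects are balanced by an energy minimization problem with solution $\rho:[0,1]\to[0,1]$. If the errors have a bounded density, penalized least squares residuals are close, in empirical mean square, to

$$\sigma(u)\Big\{(1-\rho(u))\,\epsilon_t-\sum_{k\ne0}\frac{\sin(\pi\rho(u)k)}{\pi k}\,\epsilon_{t+k}\Big\},\qquad t=\lceil nu\rceil$$

(Theorem 1). For Gaussian errors, the information for the alternative $\sigma_0e^{b(u)/\sqrt n}$ drops from $2\int b^2$ to exactly

$$\mathcal I(b)=2\int_0^1b(u)^2(1-\rho(u))\,du\tag{3}$$

(Theorems 2 and 3). In particular, no estimator satisfies (2) locally uniformly in the parameters.

Our tools come from approximation theory. Constrained equilibrium measures were introduced by Rakhmanov (1996) and Dragnev and Saff (1997); see Beckermann and Gryson (2010) for rational functions. Three phases like those below, and the discrete sine kernel, are known for discrete orthogonal polynomials (Baik *et al.*, 2007). We use the large deviation argument of Johansson (2000), and the idea of obtaining the sine kernel from growth bounds in the complex plane (Lubinsky, 2012). Leverages have been linked to determinantal processes (Kulesza and Taskar, 2012) and to Christoffel functions (Pauwels *et al.*, 2018). Mammen (1996) showed that fitting many parameters distorts the residual distribution in fixed design regression. To our knowledge, neither the residuals nor the information on $\sigma$ have been determined before in the explosive non-parametric model.

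Section 2 treats the residuals, Section 3 weighted sums of their squares, and Section 4 the lower bounds. Section 5 contains the applications, and Section 6 the proofs.

*Remark on notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. In matrix expressions, a function $h$ stands for $\operatorname{diag}(h(u_t))$.

## 2. RESIDUAL EMPIRICAL PROCESSES UNDER EXPLOSIVE EPISODES

Let $D\ne\mathbb C$ be a simply connected domain that contains $[0,1]$ and is symmetric about the real axis. Let $\phi$ map $D$ conformally onto the unit disc, with $\phi(1/2)=0$ and $\phi'(1/2)>0$. Put

$$\mathcal H=\Big\{g=\sum_{k\ge0}a_k\phi^k:\ a_k\in\mathbb R,\ \|g\|^2=\sum a_k^2<\infty\Big\}.$$

This Hardy space contains all bounded analytic functions on $D$ that are real on $[0,1]$. Its reproducing kernel and the Green function of $D$ are

$$K(z,v)=\frac1{1-\phi(z)\overline{\phi(v)}},\qquad G(z,v)=\log\left|\frac{1-\phi(z)\overline{\phi(v)}}{\phi(z)-\phi(v)}\right|>0 .$$

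**Assumptions.**

(i) The $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. with mean zero, variance one and a bounded density. The function $\sigma$ is positive and continuous.

(ii) The function $\theta$ is positive and Lipschitz on $[0,1]$, and $\max\theta>1$.

(iii) $\theta\in\mathcal H$.

Every real analytic $\theta$ satisfies (iii) for a suitable $D$. Our estimator is

$$\hat\theta=\arg\min_{g\in\mathcal H}\Big\{\sum_{t=1}^n\big(Y_t-g(u_t)Y_{t-1}\big)^2+n^{-1}\|g\|^2\Big\}.$$

Its residual vector is

$$\hat\eta=R\,(Y_1,\dots,Y_n)',\qquad R=\Big(I+\big(nY_{s-1}Y_{t-1}K(u_s,u_t)\big)_{s,t}\Big)^{-1}.\tag{4}$$

Let $\rho$ minimize

$$\mathcal E(r)=\int_0^1\!\!\int_0^1G(u,v)r(u)r(v)\,du\,dv-2\int_0^1\Lambda(u)r(u)\,du\quad\text{over }0\le r\le1,$$

and put $U(z)=\int_0^1G(z,v)\rho(v)\,dv$ and $m=\int_0^1\rho$.

The minimizer exists because $\mathcal E$ is weakly continuous on a weakly compact subset of $L^2$. It is unique because the substitution $\phi=\tanh x$ turns $G$ into the convolution kernel $\log\coth|x|$, whose Fourier transform is positive. The function $U$ is continuous, and the first order conditions are

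$$\rho=0\ \text{ a.e. on }\{U>\Lambda\},\qquad \rho=1\ \text{ a.e. on }\{U<\Lambda\}.\tag{5}$$

We call these two subsets of $[0,1]$ *transparent* and *opaque*, respectively. Since $\Lambda\not\equiv0$, (5) forces $m>0$, and hence $U>0$. So a neighbourhood of $\{\Lambda=0\}$ is transparent, and $m<1$.

For $r\in[0,1]$ define

$$S_r(k)=\frac1{2\pi}\int_{-\pi r}^{\pi r}e^{ik\omega}d\omega,\qquad \xi_t(r)=\epsilon_t-\sum_{k\in\mathbb Z}S_r(k)\epsilon_{t+k}.$$

Let $F^{(r)}$ be the distribution function of $\xi_0(r)$, and let $\rho_t$ be the mean of $\rho$ over $(u_{t-1},u_t]$.

**Theorem 1.** Suppose that (i)–(iii) hold, and let $\delta>0$.

(a) We have $n^{-1}\sum_{t=1}^n\{\hat\eta_t-\sigma(u_t)\xi_t(\rho_t)\}^2=o_P(1)$.

(b) We have

$$\sup_{\alpha\in[0,1],\,|z|\ge\delta}\Big|\hat F_n(\alpha,z)-\int_0^\alpha F^{(\rho(u))}\big(z/\sigma(u)\big)\,du\Big|=o_P(1).$$

(c) With probability tending to one, for all $u\in[0,1]$ and all $t$,

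$$|\hat\theta(u)-\theta(u)|\le e^{-nU(u)+n\delta},\qquad|\hat\eta_t-\eta_t|\le e^{n(\Lambda-U)(u_t)+n\delta},\qquad|\hat\eta_t|\le e^{n(U-\Lambda)(u_t)+n\delta}.$$

The next result shows that both the opaque phase and the intermediate phase occur.

**Proposition 1.** Assume (ii), and let $D=\{|\operatorname{Im}z|<d\}$. Then the set $\{\Lambda\ge\pi d\}$ is opaque. If also (iii) holds and $\Lambda(1)=0$, then $0<\rho<1$ on a set of positive measure.

**Remarks.**

(a) For $\theta(u)=\exp(a\sin2\pi u)$ with $a>0$, we have $\Lambda(u)=(a/\pi)\sin^2\pi u$. All three phases are present if $a>\pi^2d$.

(b) On a compact transparent set, much more than (2) is true. With probability tending to one the innovations are $n^{-3}$-separated. By Theorem 1(c), the numbers of residuals and of innovations below $z$ on such a set then differ by at most one, for every $z$.

(c) For Gaussian errors, $F^{(r)}$ is the $N(0,1-r)$ distribution function. Part (b) excludes $z=0$ because $F^{(1)}$ jumps there.

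(d) The loss depends on how much is assumed about $\theta$. In the strip, Proposition 1 and (5) show that $m$ tends to the measure of the shadow as $d\to0$. Since $U\le\Lambda$ somewhere, we also have $m\le\max\Lambda/\log\coth(\pi/4d)$, which tends to zero as $d\to\infty$.

## 3. WEIGHTED SUMS OF SQUARED RESIDUALS

Inference on $\sigma$ at the parametric rate remains possible if each squared residual is centred by the observable quantity $d_t=(R^2)_{tt}$. For a constant $\sigma_0>0$ and a continuous function $h$, let

$$Z_n(\alpha,h)=\frac1{\sqrt n}\sum_{t\le\alpha n}h(u_t)\Big(\frac{\hat\eta_t^2}{\sigma_0^2}-d_t\Big).$$

**Further assumption.**

(iv) $\mathrm E\epsilon_t^8<\infty$. We write $\kappa=\mathrm E\epsilon_t^4-3$.

**Theorem 2.** Assume (i)–(iv). Let the data follow (1) with functions $\theta_n,\sigma_n$ such that $\|\theta_n-\theta\|\to0$ and $\sqrt n\log(\sigma_n/\sigma_0)\to b$ uniformly, where $b$ is continuous. Then $n^{-1}\sum_{t\le\alpha n}h(u_t)d_t\to\int_0^\alpha h(1-\rho)$ in probability, uniformly in $\alpha$. Moreover, $Z_n(\cdot,h)$ converges weakly to

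$$\alpha\mapsto2\int_0^\alpha hb\,(1-\rho)\,du+\int_0^\alpha h\,\{2(1-\rho)+\kappa(1-\rho)^2\}^{1/2}\,dW,$$

where $W$ is a standard Brownian motion.

## 4. THE INFORMATION ON THE VARIANCE FUNCTION

We now show that the factor $1-\rho$ is a property of the problem and cannot be removed by another estimator. It appears even if the coefficient function is known to lie in

$$\Theta_n=\{\theta+g:\ g\in\mathcal H,\ \|g\|\le1/n\}.$$

Given a prior on $\Theta_n$, let $P_{n,\sigma}$ be the resulting mixture law of $(Y_1,\dots,Y_n)$.

**Theorem 3.** Let the errors be Gaussian, and assume (ii). There are priors on $\Theta_n$ with the following properties.

(a) If (iii) holds and $b$ is continuous, then under $P_{n,\sigma_0}$,

$$\log\frac{dP_{n,\sigma_0\exp(b/\sqrt n)}}{dP_{n,\sigma_0}}=\Delta_n(b)-\tfrac12\mathcal I(b)+o_P(1),$$

where $\mathcal I$ is given by (3), $\Delta_n$ is linear in $b$, and $\Delta_n(b)\to N(0,\mathcal I(b))$ in distribution.

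(b) If $\sigma$ is positive, continuous and equal to $\sigma_0$ outside a compact opaque set, then the total variation distance between $P_{n,\sigma}$ and $P_{n,\sigma_0}$ tends to zero.

**Corollary 1.** Let the errors be Gaussian, and assume (ii).

(a) Under (iii), no statistics $\tilde F_n$ satisfy $\sup_z|\tilde F_n(z)-F_n(1,z)|=o_P(n^{-1/2})$ for all sequences $\theta_n\in\Theta_n$ and all constants $\sigma_n\to\sigma_0$.

(b) Let $\sigma$ be positive, continuous and equal to $\sigma_0$ outside a compact subset of the shadow. Fix $k\in\mathbb N$ and $\varepsilon>0$, and let the coefficient function range over $\{\theta+g:\|g\|_{C^k[0,1]}\le\varepsilon\}$. For every sequence of tests of $\sigma_0$ against $\sigma$, the sum of the two maximal error probabilities has lower limit at least one.

**Remark.** In part (b), the variance change may take place entirely at times where $\theta<1$. Stability at the time of a change therefore does not make the change detectable.

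## 5. APPLICATIONS

In this section the errors are Gaussian, (ii) and (iii) hold, and $\Phi$ is the standard normal distribution function.

### 5.1. Testing for a constant variance

Let $\gamma\in(0,1)$, and let $\hat q$ be the upper $\gamma$-quantile of the $|\hat\eta_t|$. The statistic of Chandler and Polonik (2017) is

$$T_n=\sqrt{\frac n{\gamma(1-\gamma)}}\ \sup_\alpha\Big|\frac1n\sum_{t\le\alpha n}\mathbf 1\{|\hat\eta_t|\ge\hat q\}-\alpha\gamma\Big|.$$

With the residuals (4), it diverges under the null hypothesis $\sigma\equiv\sigma_0$. Indeed, Theorem 1(b) shows that $\hat q/\sigma_0$ tends to the positive solution $q$ of $\int2\Phi(-q/\sqrt{1-\rho})\,du=\gamma$, or to $q=0$ if there is none. In both cases $2\Phi(-q)>\gamma$. But $2\Phi(-q)$ is the limiting proportion of exceedances on an initial transparent interval.

A valid test is obtained by measuring time in units of $d_t$:

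$$\hat\sigma^2=\frac{\sum_t\hat\eta_t^2}{\sum_td_t},\qquad T_n^*=\Big(2\sum_td_t\Big)^{-1/2}\max_{j\le n}\Big|\sum_{t\le j}\Big(\frac{\hat\eta_t^2}{\hat\sigma^2}-d_t\Big)\Big|.$$

The inner sum equals

$$\frac{\sqrt n\,\sigma_0^2}{\hat\sigma^2}\Big\{Z_n(j/n,1)-\frac{\sum_{t\le j}d_t}{\sum_td_t}Z_n(1,1)\Big\}.$$

Under the null hypothesis, Theorem 2 shows that the normalized sums converge to a Brownian bridge run with the continuous clock $\int_0^\alpha(1-\rho)/(1-m)$. Hence $T_n^*$ has the Kolmogorov limit law. There is no need to compute $\rho$ or to date the episodes.

### 5.2. Efficiency

Suppose that $\mathcal I(b)>0$, and consider tests of $\sigma_0$ against $\sigma_0e^{b/\sqrt n}$ with asymptotic level $a$ uniformly over $\Theta_n$. By Theorem 3(a) and the Neyman–Pearson lemma, their minimal power over $\Theta_n$ is asymptotically at most

$$\Phi\big(\mathcal I(b)^{1/2}-\Phi^{-1}(1-a)\big).\tag{6}$$

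By Theorem 2, the one-sided test based on $Z_n(1,b)/\{2n^{-1}\sum b(u_t)^2d_t\}^{1/2}$ attains (6).

For constant $b$, Theorem 3(a) is local asymptotic normality with information $2(1-m)$ for $\log\sigma$. The Hájek–Le Cam local asymptotic minimax bound for estimating $\log\sigma^2$ is therefore $N(0,2/(1-m))$, and by Theorem 2 this is the limit law of $\sqrt n\log(\hat\sigma^2/\sigma_n^2)$. The explosive episodes thus cost exactly the fraction $m$ of the sample.

## 6. PROOFS

Throughout, put

$$c=\tfrac12\min_{[0,1]}U,\qquad A=\{1\le t\le n:\Lambda(u_t)>c\},\qquad \Pi=\big(S_{\rho_t}(s-t)\big)_{t,s}.$$

We write $1_A$ for the coordinate projection onto $A$. Parseval's identity and the bound $|S_r(k)|\le1/(\pi|k|)$ give

$$\sum_k\{S_r(k)-S_{r'}(k)\}^2=|r-r'|,\qquad\sum_{|k|>M}S_r(k)^2\le1/M.\tag{7}$$

### 6.1. Leverages and the equilibrium measure

We begin with non-random weights $w_t=w_{t,n}$ such that

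$$\max_t\big|n^{-1}\log|w_t|-\Lambda(u_t)\big|\to0.\tag{8}$$

Define $X:\mathcal H\to\mathbb R^n$ by $(Xg)_t=w_tg(u_t)$, and put

$$L=XX^*=\big(w_sw_tK(u_s,u_t)\big)_{s,t},\qquad R=(I+L)^{-1},\qquad H=I-R.$$

Then $0\le H\le I$ and $RX(RX)^*=H-H^2=R-R^2$. Consequently, the $t$th rows of $H$, $R$ and $RX$ have squared norms at most $H_{tt}$, $R_{tt}$ and $\min(H_{tt},R_{tt})$, respectively.

**Lemma 1.** Assume (ii) and (8).

(a) The functions $u\mapsto H_{\lceil nu\rceil,\lceil nu\rceil}$ converge to $\rho$ weakly in $L^2$.

(b) Uniformly in $g\in\mathcal H$ and in $z$ in compact subsets of $D$,

$$|g(z)|\le(\|g\|^2+|Xg|^2)^{1/2}e^{-nU(z)+o(n)}.$$

(c) Uniformly in $t$, $H_{tt}\le e^{2n(\Lambda-U)(u_t)+o(n)}$ and $R_{tt}\le e^{2n(U-\Lambda)(u_t)+o(n)}$.

*Proof.* Draw a subset $J\subset\{1,\dots,n\}$ with probability $\det L_J/\det(I+L)$, where $L_J$ is the principal submatrix. By Cramer's rule, $P(t\notin J)=R_{tt}$. Cauchy's determinant formula states that

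$$\det\big(K(z_i,z_j)\big)=\prod_iK(z_i,z_i)\,\exp\Big\{-\sum_{i\ne j}G(z_i,z_j)\Big\}.\tag{9}$$

Let $r_J$ be the indicator of $\bigcup_{t\in J}(u_{t-1},u_t]$. Since $G(u,v)+\log|u-v|$ is smooth,

$$\lim_{M\to\infty}\ \sup_{n,t}\ \frac1n\sum_{s\ne t}\big(G(u_s,u_t)-M\big)_+=0.\tag{10}$$

Truncating $G$ at $M$ and using (8)–(10), we get $\log\det L_J=-n^2\{\mathcal E(r_J)+o(1)\}$ uniformly in $J$. There are only $2^n$ subsets, and $\rho$ is a weak limit of functions $r_J$. Compactness and uniqueness of the minimizer therefore give, for every weak neighbourhood $\mathcal N$ of $\rho$, a constant $c'>0$ such that

$$P(r_J\notin\mathcal N)\le e^{-c'n^2}\quad\text{for large }n.\tag{11}$$

Taking expectations proves (a).

Let $v_n(z)$ be the supremum of $|g(z)|^2$ subject to $\|g\|^2+|Xg|^2\le1$, with complex coefficients allowed. Then $v_n(z)=K(z,z)-k^*Rk$, where $k_t=w_tK(u_t,z)$. Hence $v_n(z)\det(I+L)$ is the determinant of $I+L$ bordered by $k$, $k^*$ and $K(z,z)$. Expanding it in principal minors and applying (9) yields

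$$v_n(z)=K(z,z)\,\mathrm E\exp\Big\{-2\sum_{s\in J}G(z,u_s)\Big\}.\tag{12}$$

Given $\varepsilon>0$ and a compact set of $z$, truncation of $G$ provides an $\mathcal N$ such that the sum in (12) is at least $n(U(z)-\varepsilon)$ whenever $r_J\in\mathcal N$ and $n$ is large. The sum is always non-negative, so (11) proves (b).

The first bound in (c) follows from $H_{tt}=w_t^2v_n(u_t)$. By (10), we can also choose $\mathcal N$ so that the sum at $z=u_t$ is at most $n(U(u_t)+\varepsilon)$ whenever $r_J\in\mathcal N$ and $t\notin J$. Thus

$$1\ge H_{tt}\ge w_t^2e^{-2n(U(u_t)+\varepsilon)}\big(R_{tt}-e^{-c'n^2}\big),$$

which gives the second bound. □

### 6.2. The sine kernel

**Lemma 2.** Assume (ii), (iii) and (8). Suppose that $w_{t+1}=\theta_n(u_t)w_t$ for all $t\in A$ with $t<n$, where $\|\theta_n-\theta\|\to0$. Then $\|H-\Pi\|_2^2=o(n)$ and $\operatorname{tr}(H-H^2)=o(n)$.

*Proof.* We show that $H$ locally annihilates all frequencies above $\pi\rho$. Its trace then forces it to keep all the others.

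Let $\varepsilon_n\to0$ bound the left side of (8), and let $n\varepsilon_n$ bound the $o(n)$ term in Lemma 1(b) on a compact neighbourhood of $[0,1]$. Choose integers $N\to\infty$ with $n\varepsilon_n=o(N)$ and $N=o(n)$. Let $\gamma_j\ge0$ be proportional to $e^{-j^2/(2N)}\mathbf 1\{|j|\le N\}$, with $\sum\gamma_j^2=1$. For $u\in(0,1)$ and $t=\lceil nu\rceil$, define $f\in\mathbb C^n$ by $f_{t+j}=\gamma_je^{i\omega j}$, omitting indices outside $\{1,\dots,n\}$. Put $Q_n(u,\omega)=f^*Hf\in[0,1]$.

*Step 1: for almost every $u\in(0,1)$,*

$$U(z)=U(u)+U'(u)\operatorname{Re}(z-u)-\pi\rho(u)|\operatorname{Im}z|+o(|z-u|).\tag{13}$$

On $[0,1]$, the distributional derivative of $U$ is a multiple of the Hilbert transform of $\rho$ plus a smooth function. So $U$ is absolutely continuous there. Let $u$ be a point of differentiability of $U$ and a Lebesgue point of $\rho$. The function $G(z,v)+\log|z-v|$ is smooth and even in $\operatorname{Im}z$, so

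$$U(x)-U(x+iy)=\int\tfrac12\log\Big(1+\frac{y^2}{(x-v)^2}\Big)\rho(v)\,dv+O(y^2).$$

The kernel has integral $\pi|y|$ over $\mathbb R$. Substitute $v=u+|z-u|v'$, where $z=x+iy$. The rescaled kernels lie in a compact subset of $L^1(\mathbb R)$, and the rescaled $\rho$ tends to $\rho(u)$ boundedly and locally in measure. This proves (13).

*Step 2: for almost every $u$ with $\rho(u)<1$, we have $Q_n(u,\omega)\to0$ whenever $\pi\rho(u)<\omega<2\pi-\pi\rho(u)$.*

If $U(u)>\Lambda(u)$, this follows from Lemma 1(c). By (5), we may therefore assume that $U(u)=\Lambda(u)\ge2c$. Discarding a null set, we may also assume (13) and $U'(u)=\Lambda'(u)=\log\theta(u)$.

For a real unit vector $x$, the function $g=X^*Rx$ satisfies $Xg=Hx$ and $\|g\|^2+|Xg|^2=x'Hx\le1$. It suffices to show that $\sum_sf_sw_sg(u_s)\to0$ uniformly over such $g$, since then $|Hf|\to0$. Define the analytic function

$$\Psi(\tau)=w_t\,g(u_t+\tau/n)\exp\Big\{n\int_{u_t}^{u_t+\tau/n}\log\theta_n(z)\,dz\Big\},\qquad|\tau|\le2N.$$

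The recursion for $w$ and a Riemann sum estimate give $\Psi(j)=w_{t+j}g(u_{t+j})\{1+O(N/n)\}$ for $|j|\le N$. As $|Xg|\le1$, we may replace $w_{t+j}g(u_{t+j})$ by $\Psi(j)$. By (8), Lemma 1(b) and (13),

$$|\Psi(\tau)|\le\exp\{\pi\rho(u)|\operatorname{Im}\tau|+o(N)\}.$$

Let $\delta=\min\{1,\ \omega-\pi\rho(u),\ 2\pi-\omega-\pi\rho(u)\}$. The residue theorem gives

$$\sum_{|j|\le N}\Psi(j)e^{-j^2/(2N)+i\omega j}=\oint\frac{\Psi(\tau)\,e^{-\tau^2/(2N)+i\omega\tau}}{e^{2\pi i\tau}-1}\,d\tau,$$

where the contour is the rectangle with sides $\operatorname{Re}\tau=\pm(N+\frac12)$ and $\operatorname{Im}\tau=\pm\delta N$. On this contour the integrand is bounded by

$$\exp\Big\{-\delta|\operatorname{Im}\tau|+\frac{(\operatorname{Im}\tau)^2-(\operatorname{Re}\tau)^2}{2N}+o(N)\Big\}\le e^{-\delta^2N/2+o(N)}.$$

This completes Step 2.

*Step 3: identification of the limit.* Put $a_{n,k}(u)=H_{t,t+k}$ for $t=\lceil nu\rceil$, with the value zero if an index is out of range. Then

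$$\frac1{2\pi}\int_{-\pi}^{\pi}Q_n(u,\omega)e^{-ik\omega}d\omega=\sum_j\gamma_j\gamma_{j+k}\,a_{n,k}(u+j/n).$$

Since $\sum_j\gamma_j\gamma_{j+k}\to1$ and $N/n\to0$, the right side minus $a_{n,k}$ tends weakly to zero.

Let $Q$ be a weak limit point of $Q_n$. Then $0\le Q\le1$. By Step 2, $Q=0$ for $\pi\rho(u)<|\omega|\le\pi$. By Lemma 1(a), $\int Q(u,\omega)\,d\omega=2\pi\rho(u)$. Hence $Q=\mathbf 1\{|\omega|\le\pi\rho(u)\}$ almost everywhere, and $a_{n,k}\to S_{\rho(\cdot)}(k)$ weakly for each $k$. Moreover,

$$\int\sum_ka_{n,k}^2\,du=\frac1n\operatorname{tr}H^2\le\frac1n\operatorname{tr}H\to m=\int\sum_kS_{\rho(u)}(k)^2\,du.$$

The convergence is therefore strong in $L^2([0,1]\times\mathbb Z)$, and $n^{-1}\operatorname{tr}H^2\to m$. Finally, use (7) and the convergence of $\rho_{\lceil nu\rceil}$ to $\rho(u)$ in $L^1$. □

### 6.3. Separating the design from the errors

The regressors in (4) depend on the errors. However, the errors on which $H$ acts have almost no relative effect on the path, as we now show.

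Let the data follow (1) with functions $\theta_n,\sigma_n$, where $\|\theta_n-\theta\|\to0$ and $\sigma_n\to\sigma$ uniformly. Let $Y^0$ be the path obtained by setting $\eta_t=0$ for $t\in A$. Given $\lambda_n>0$ with $\log\lambda_n=o(n)$, form $X,R,H$ from the weights $\lambda_nY_{t-1}$, and $X^0,R^0,H^0$ from the weights $\lambda_nY^0_{t-1}$. Put

$$\bar H=1_AH^01_A,\qquad\bar R=I-\bar H.$$

These two matrices depend only on $\epsilon_{A^c}=(\epsilon_t)_{t\notin A}$. We write $B\approx B'$ if the norm of $B-B'$ is $o_P(n^{-q})$ for every $q$.

**Lemma 3.** Assume (i) and (ii).

(a) Both sets of weights satisfy (8) in probability, and $\max_t|Y_t/Y_t^0-1|\approx0$.

(b) We have $H\approx H^0\approx\bar H$ and $1_{A^c}R^0X^0\approx0$. Also $RX=E_1R^0X^0$ for a matrix $E_1\approx I$.

(c) If (iii) holds and $h$ is piecewise continuous, then

$$\|\bar H-\Pi\|_2+\|\bar Rh\bar R-h(I-\Pi)\|_2=o_P(\sqrt n).$$

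*Proof.* Let $p_{s,t}=\prod_{j=s+1}^t\theta_n(u_j)$ and $M_t=\max_{0\le s\le t}p_{s,t}$. Then $n^{-1}\log M_t-\Lambda(u_t)\to0$ uniformly, $p_{s,t}\le M_t/M_s$, and

$$Y_t=p_{0,t}Y_0+\sum_{s=1}^tp_{s,t}\eta_s.$$

For $t\ge1$, some $\epsilon_s$ in this sum has a coefficient of at least a constant times $M_t$. The bounded density therefore gives $P(|Y_t|<n^{-2}M_t)=O(n^{-2})$. So, with probability tending to one,

$$|Y_0|+\sum_s|\eta_s|\le n^2\quad\text{and}\quad n^{-2}M_t\le|Y_t|\le n^2M_t\ \text{ for all }t.\tag{14}$$

On this event, $|Y_t^0/Y_t-1|\le n^4\max_{s\in A}M_s^{-1}\le e^{-cn/2}$ for large $n$. This proves (a). Lemma 1 applies to every sequence of realizations satisfying (14), and under (iii) so does Lemma 2 for $Y^0$. Their conclusions thus hold in probability.

Write $X=EX^0$, where $E\approx I$ is diagonal, and put $E_1=E^{-1}\{I+R^0(E^{-2}-I)\}^{-1}\approx I$. Direct calculation gives $R=E_1R^0E^{-1}$ and $RX=E_1R^0X^0$. By Lemma 1(c), $\max_{t\notin A}H^0_{tt}\approx0$. The row bounds in Section 6.1 complete the proof of (b).

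Lemma 2 now gives $\|\bar H-\Pi\|_2+\|\bar R^2-\bar R\|_2=o_P(\sqrt n)$. The tail bound in (7) gives $\|h\Pi-\Pi h\|_2=o(\sqrt n)$. Together these prove (c). □

### 6.4. Proofs of Theorems 1 and 2

Take $\lambda_n=\sqrt n$. Since $RX$ has operator norm at most one,

$$\hat\eta=R\eta+n^{-1/2}RX\theta_n,\qquad|\hat\eta-\bar R\eta|=O_P(n^{-1/2}).\tag{15}$$

*Proof of Theorem 1.* Decompose

$$(\Pi-\bar H)\eta=(\Pi-\bar H)1_A\eta+\Pi1_{A^c}\eta.$$

The first matrix is independent of $1_A\eta$, and the second is non-random. Both have Hilbert–Schmidt norm at most $\|\Pi-\bar H\|_2$. Taking second moments, conditionally on $\epsilon_{A^c}$ for the first term, gives $|\hat\eta-(I-\Pi)\eta|^2=o_P(n)$. By (7) and the continuity of $\sigma$, replacing $((I-\Pi)\eta)_t$ by $\sigma(u_t)\xi_t(\rho_t)$ costs $o(n)$ in total mean square. This proves (a).

Let $\psi$ be bounded and Lipschitz. Approximate $\rho$ and $\sigma$ by step functions, using (7), and apply the ergodic theorem on each step. With (a), this gives

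$$\frac1n\sum_{t\le\alpha n}\psi(\hat\eta_t)\to\int_0^\alpha\mathrm E\,\psi\big(\sigma(u)\xi_0(\rho(u))\big)\,du$$

in probability. For $r<1$, the variable $\xi_0(r)$ has the independent summand $(1-r)\epsilon_0$ and hence a density. The limit in (b) is therefore continuous for $z\ne0$, and monotonicity in $\alpha$ and $z$ gives uniformity.

For (c), note that

$$g=(\hat\theta-\theta)/\sqrt n=(I+X^*X)^{-1}(X^*\eta-\theta/\sqrt n)$$

satisfies $(\|g\|^2+|Xg|^2)^{1/2}\le|\eta|+\|\theta\|$. Lemma 1(b) gives the first bound, and (14) then gives the second. The third follows from (15), the row bounds and Lemma 1(c). □

*Proof of Theorem 2.* The first assertion follows from Lemma 3(b) and (c), since $\|R^2-(I-\Pi)\|_2=o_P(\sqrt n)$.

Put $\Sigma=\operatorname{diag}(\sigma_n(u_t)/\sigma_0)$, $h_\alpha=h\mathbf 1_{[0,\alpha]}$ and $B_\alpha=\Sigma\bar Rh_\alpha\bar R\Sigma$. By (15), uniformly in $\alpha$,

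$$Z_n(\alpha,h)=n^{-1/2}(\epsilon'B_\alpha\epsilon-\operatorname{tr}B_\alpha)+2n^{-1}\operatorname{tr}(h_\alpha\bar Rb\bar R)+o_P(1).$$

By Lemma 3(c), the second term tends uniformly to $2\int_0^\alpha hb(1-\rho)$.

For the first term we use the inequality of Whittle (1960): under (iv), every non-random matrix $B$ satisfies

$$\mathrm E|\epsilon'B\epsilon-\operatorname{tr}B|^q\le C\|B\|_2^q,\qquad q=2,4.\tag{16}$$

The entries of $B_\alpha$ outside $A\times A$ are non-random, and those inside are independent of $1_A\epsilon$. So (16) applies to the two parts separately, conditionally on $\epsilon_{A^c}$ for the second.

Since $\|B_{j/n}-B_{i/n}\|_2^2\le C|j-i|$, the increments of the first term have fourth moments of order $|j-i|^2/n^2$. This gives tightness.

For fixed $\alpha$, Lemma 3(c) and (16) allow us to replace $B_\alpha$ by $h_\alpha(I-\Pi)$. By (7) and (16), we may further restrict $\Pi$ to lags $|k|\le M$ and replace $h$ and $\rho$ by step functions, with an arbitrarily small error in $L^2$. The central limit theorem for finitely dependent sequences then gives Gaussian finite-dimensional limits with independent increments. On a step where $\rho=r$ and $h=1$, the variance per unit time tends, as $M\to\infty$, to

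$$(\kappa+2)(1-r)^2+2\sum_{k\ne0}S_r(k)^2=2(1-r)+\kappa(1-r)^2.\qquad\square$$

### 6.5. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* After rescaling the data, we may take $\sigma_0=1$. Let $\lambda_n=e^{-\sqrt n}$ and $g=\lambda_n\sum_{k\ge0}\zeta_k\phi^k$ on $[0,1]$, where the $\zeta_k$ are independent standard normal variables. Let $\tilde g$ be the sum over $k<n^2$, replaced by zero if its norm exceeds $1/n$. The prior is the law of $\theta+\tilde g$.

With $q=\max_{[0,1]}|\phi|<1$, we have $\|g-\tilde g\|_\infty=O_P(q^{n^2})$. Given $\zeta$, the Kullback–Leibler divergence between the laws of the data under $\theta+\tilde g$ and $\theta+g$ is at most $e^{Cn}\|g-\tilde g\|^2_\infty$. The two mixtures thus differ by $o(1)$ in total variation, under the null and under the alternatives. Such a change affects neither assertion, so we work with $g$.

Let $\tilde\eta_t=Y_t-\theta(u_t)Y_{t-1}$ and $\Gamma=\operatorname{diag}(\sigma(u_t)^2-1)$, where $\sigma$ is the alternative. Given $\zeta$, the density of the data is the $N(0,I+\Gamma)$ density evaluated at $\tilde\eta-X\zeta$. Integrating out $\zeta$ with the data held fixed gives the $N(0,I+\Gamma+L)$ density evaluated at $\tilde\eta$. With $V=R\tilde\eta$, the log-likelihood ratio is therefore exactly

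$$-\tfrac12\log\det(I+R\Gamma)+\tfrac12V'\Gamma(I+R\Gamma)^{-1}V.\tag{17}$$

Under the null, $\tilde\eta=\epsilon+X\zeta$. Let $Y^\theta$ be the path with the same errors and coefficient $\theta$, and form $Y^0$ from $Y^\theta$. Adding $g$ changes each $p_{s,t}$ by a factor $1+O_P(n\lambda_n)$, uniformly. By (14) for $Y^\theta$, we get $\max_t|Y_t/Y_t^\theta-1|=O_P(n^5\lambda_n)$. Hence $\max_t|Y_t/Y^0_t-1|\approx0$, which is all that the proof of Lemma 3(b) and (c) requires of $Y$.

Since $\zeta$ is independent of $Y^0$ and $\mathrm E|R^0X^0\zeta|^2\le n$, we obtain

$$V\approx\bar V:=\bar R\epsilon+1_AR^0X^0\zeta.$$

Here $\bar V_{A^c}=\epsilon_{A^c}$. Given $\epsilon_{A^c}$, the vector $\bar V_A$ is centred Gaussian with covariance matrix

$$C_A=(R^0_{AA})^2+\big(R^0-(R^0)^2\big)_{AA}=R^0_{AA}-R^0_{AA^c}R^0_{A^cA}.$$

The block diagonal matrix $C=I_{A^c}\oplus C_A$ satisfies $0\le C\le I$ and $C\approx R$.

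In case (b), every $t$ with $\Gamma_{tt}\ne0$ lies in $A$, and $C_{tt}\le R^0_{tt}\approx0$ uniformly over these $t$ by Lemma 1(c). So $R\Gamma\approx0$ and $\Gamma V\approx0$. Thus (17) tends to zero in probability, which implies convergence in total variation.

In case (a), $\Gamma=2b/\sqrt n+O(1/n)$, and (17) equals

$$\tfrac12\{\bar V'\Gamma\bar V-\operatorname{tr}(C\Gamma)\}+\tfrac14\operatorname{tr}(C\Gamma C\Gamma)-\tfrac12\bar V'\Gamma C\Gamma\bar V+o_P(1).$$

Computing variances on the two blocks shows that $\bar V'\Gamma C\Gamma\bar V=\operatorname{tr}(C\Gamma C\Gamma)+o_P(1)$, and that the $O(1/n)$ part of $\Gamma$ contributes $o_P(1)$ to the first term. With $\Delta_n(b)=n^{-1/2}\{V'bV-\operatorname{tr}(Rb)\}$, the log-likelihood ratio becomes

$$\Delta_n(b)-n^{-1}\operatorname{tr}(CbCb)+o_P(1).$$

By Lemma 3(c), $n^{-1}\operatorname{tr}(CbCb)\to\mathcal I(b)/2$ in probability.

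Up to $o_P(1)$, $\Delta_n(b)$ is the sum of $n^{-1/2}\sum_{t\notin A}b(u_t)(\epsilon_t^2-1)$ and a term with conditional law $n^{-1/2}\sum_j\beta_j(\chi_j-1)$. Here the $\chi_j$ are independent $\chi^2_1$ variables, and the $\beta_j$ are the eigenvalues of $C_A^{1/2}bC_A^{1/2}$, so they are bounded. The conditional characteristic function of the second term at $x$ is $\exp(-x^2\sum\beta_j^2/n)+o(1)$. Also,

$$\frac1n\sum_j\beta_j^2=\frac{\mathcal I(b)}2-\frac1n\sum_{t\notin A}b(u_t)^2+o_P(1).$$

Multiplying by the characteristic function of the first term gives $\Delta_n(b)\to N(0,\mathcal I(b))$. □

*Proof of Corollary 1.* (a) Take $\sigma_0=1$ and $\psi_M(x)=\min(x^2,M)$. If such $\tilde F_n$ existed, the statistic $M-\int\tilde F_n\psi_M'$ would equal $n^{-1}\sum\psi_M(\eta_t)+o_P(n^{-1/2})$, uniformly over $\Theta_n$. The resulting level $a$ test of $\sigma=1$ against $\sigma=e^{1/\sqrt n}$ would have a limiting power that tends to $\Phi(\sqrt2-\Phi^{-1}(1-a))$ as $M\to\infty$. This contradicts (6), because $\mathcal I(1)=2(1-m)<2$.

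(b) Choose for $D$ a strip so thin that $\Lambda>\pi d$ on the given compact set. That set is opaque by Proposition 1. Cauchy's estimates show that $\Theta_n$ eventually lies in the given $C^k$ ball. Now apply Theorem 3(b), which does not require (iii). □

### 6.6. Proof of Proposition 1

In the strip, $G(u,v)=\log\coth(\pi|u-v|/4d)$ for real $u,v$. Its Fourier transform is $\hat G(\omega)=\pi\tanh(d\omega)/\omega$. Hence $U<\hat G(0)=\pi d$, which is the first claim.

For the second, extend $\rho$ and $\Lambda$ by zero to $\mathbb R$. Let $\tilde\Lambda=\chi(\Lambda)$, where $\chi$ is smooth, vanishes near zero, satisfies $0\le\chi(x)\le x$, and equals $x$ for $x\ge c$. Then $\tilde\Lambda$ is smooth with compact support, and (5) holds on all of $\mathbb R$ with $\tilde\Lambda$ in place of $\Lambda$.

Let $\nabla$ be the difference operator with step $\varepsilon>0$. By (5), $\nabla\rho\cdot\nabla(U-\tilde\Lambda)\le0$ almost everywhere. Integration, Plancherel's theorem and the Cauchy–Schwarz inequality give

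$$\int\hat G\,|\widehat{\nabla\rho}|^2\,d\omega\le\int\hat G^{-1}|\widehat{\nabla\tilde\Lambda}|^2\,d\omega=O(\varepsilon^2).$$

By Fatou's lemma, $\int|\omega||\hat\rho(\omega)|^2d\omega<\infty$. Dominated convergence then gives $\int(\nabla\rho)^2=o(\varepsilon)$.

Suppose that $\rho$ took only the values 0 and 1, and let $\varepsilon=1/k$. Then $\int(\nabla\rho)^2=\int|\nabla\rho|\ge2m/k$, because $k$ shifts move the support of $\rho$ off itself. Since $m>0$, this is a contradiction. □
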